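# When Can Generative Distribution Prediction Beat Monte Carlo? Score-Query Limits for Convex Location Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative Distribution Prediction (GDP) turns a conditional generator into a point predictor by minimizing a loss over a synthetic sample. A diffusion generator offers more than samples, since its score can be evaluated at any point and noise level. We determine when this access reduces the synthetic sampling error. We consider convex Lipschitz location losses of one response coordinate, and responses whose density relative to the standard Gaussian is smooth and bounded above and below. With $q$ exact draws, GDP has excess risk $O(1/q)$. Suppose a rule may also make $q$ adaptive score evaluations whose $L^2$ error $\delta$ is polynomially smaller than $q^{-1/2}$. It can gain a power of $q$, uniformly in the dimension, if and only if a Fourier-decay index $b\in[0,1]$ of the loss is positive. This index vanishes for the pinball and Huber losses, and even for the analytic log-cosh loss. When the score error is bounded in $L^{\log q}$, the minimax risk is $q^{-1}(q\delta^2)^{\kappa+o(1)}$, where

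$$\kappa+(1-\kappa)\tan^2\frac{\pi\kappa}{2}-\frac2\pi\tan\frac{\pi\kappa}{2}=b .$$

For a general loss, the lower bound holds along a sequence of budgets. For the pinball loss, the gain is at most polylogarithmic in $1/\delta$ already in dimension $\log_2q+O(1)$, even with uniformly accurate scores.

## 1 Introduction

Generative models are increasingly used for prediction. One fitted conditional distribution can serve many tasks, because the loss need not be chosen until training is over. Tian and Shen [18] formalize this practice as Generative Distribution Prediction: draw $m$ synthetic responses at the new predictor value, and minimize their average loss. Their risk bound is the sum of a generation error and a synthetic sampling error of order $m^{-1/2}\log m$. A similar decomposition appears in contextual optimization [9].

The sampling error matters because synthetic responses are expensive. The experiments in [18] use between 10 and 1,000 of them per prediction. Sampling, however, is only one way to use a diffusion model. Tweedie's formula recovers the mean from an exact score at a high noise level, with no sampling at all. One may hope for similar shortcuts for quantiles and other targets.

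Existing work leaves this possibility open. Multilevel and antithetic methods reduce the cost or variance of averages over diffusion samples [7, 10], but do not bound what other methods could achieve. Query lower bounds for diffusion models [21, 22] concern the cost of producing a sample as the dimension grows. Classical lower bounds for integration [1, 20] concern point values of a function, whereas a score at a positive noise level averages over the whole distribution.

We study all rules that combine $q$ draws with $q$ score evaluations of accuracy $\delta=q^{-(1+a)/2}$, $a>0$. We use the latent density model of [18] and convex Lipschitz location losses of one coordinate. This article makes three contributions.

1. **A characterization of when GDP is optimal.** With $L^2$-accurate scores, the rate $1/q$ can be improved polynomially, uniformly in the dimension, exactly when the Gaussian-weighted Fourier transform of the loss derivative has Gaussian decay. Real analyticity of the loss does not suffice.

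2. **The exact size of the improvement.** We construct a rule that draws no synthetic responses and instead extrapolates across noise levels. We also prove a lower bound for all adaptive rules. The two exponents meet as the order of the moment bound on the score error tends to infinity.

3. **Limits for quantile regression.** For the pinball loss, GDP is optimal up to powers of $\log(1/\delta)$ in logarithmic dimension, even with uniformly accurate scores. For its Gaussian smoothing with bandwidth $h$, $L^2$-accurate scores improve the risk by the factor $(q\delta^2)^{(2/\pi)\arctan h}$, up to logarithms.

Several of our tools come from elsewhere. Stable extrapolation of analytic functions [3] and the duality method of optimal recovery [12] are classical. Density ratios are computed along the Gaussian rotation of Maurey and Pisier [13]. Low-degree approximation along diffusion trajectories was used for sampling in [6]. Our projection argument is a form of Vybíral's variant of the Schur product theorem [20], and our extremal functions follow the superposition idea of Buyarov and Rakhmanov [2]. Theorem 2 uses Bakhvalov's random signs [1].

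Section 2 gives the model and the main theorem. Section 3 describes the rule and the hard instance. Section 4 treats quantile regression, and Section 5 concludes. Appendix A proves the main results from the lemmas in Appendix B.

## 2 Prediction with access to the score

### 2.1 Prediction rules

Fix the new predictor value, and let $P$ be the conditional law of the response $Y=(V,W)\in\mathbb R\times\mathbb R^{d-1}$, $d\ge2$. Write $\gamma$ for the standard Gaussian law in any dimension, $Z$ for a variable with that law, and $\phi$ and $\Phi$ for the univariate density and distribution function. Fix $B>1$ and $r>0$.

**Assumption 1 (Density).** $dP=k\,d\gamma$, where $1/B\le k\le B$ and $k$ lies in the Hölder ball of smoothness $r$ and radius $B$.

As in [18], the Hölder norm is the largest sup-norm of a partial derivative of order at most $\lfloor r\rfloor$, plus the largest Hölder seminorm of one of order $\lfloor r\rfloor$. Assumption 1 is the latent density condition of [18] with identity encoder and unit variance. We normalize the Gaussian factor so that $B$ does not depend on $d$.

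**Assumption 2 (Loss).** $\ell(\theta,y)=\ell_0(v-\theta)$ for $\theta\in[-1,1]$, where $\ell_0$ is convex and Lipschitz. Its right derivative $\psi$ is nonconstant, and $\mathrm E\psi(Z)=0$.

The last condition places the origin of $\theta$ at the Gaussian optimum. Let $\Lambda(\theta)=\mathrm E\ell(\theta,Y)$ have minimizer $\theta_0$ on $[-1,1]$. The excess risk is $R(\theta_0,\theta)=\Lambda(\theta)-\Lambda(\theta_0)$.

At time $\tau$, the forward diffusion has the law $P_\tau$ of $\rho Y+\sigma Z$, where $\rho=e^{-\tau}$ and $\sigma^2=1-\rho^2$. Put $T_\rho f(y)=\mathrm Ef(\rho y+\sigma Z)$. Then $dP_\tau=T_\rho k\,d\gamma$, and the score is

$$s(y,\tau)=-y+\nabla\log T_\rho k(y).$$

**Assumption 3 (Score accuracy).** For a given $p\ge2$, the fitted score satisfies $\|\hat s(\cdot,\tau)-s(\cdot,\tau)\|_{L^p(P_\tau)}\le\delta$ for all $\tau>0$.

A *rule with budget $q$* receives $q$ independent draws from $P$ and evaluates $\hat s$ at $q$ adaptively chosen pairs $(y,\tau)$. It knows the loss and the constants, may randomize, and has unlimited computation. Its draws are exact and cost no evaluations, which only strengthens a lower bound. The dimension-free minimax risk is

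$$\mathcal R_p(q,\delta)=\sup_{d\ge2}\ \inf_{\text{rules}}\ \sup_{(P,\hat s)}\ \mathrm E R(\theta_0,\hat\theta),$$

where the pair $(P,\hat s)$ ranges over Assumptions 1 and 3.

GDP with $m=q$ is one such rule. A standard curvature argument gives it risk $O(1/q)$ (Lemma 1). We ask whether this can be improved when $1/q$ is much larger than $\delta^2$.

### 2.2 Theory: the optimal sampling error

The answer depends on the loss through

$$\Psi(\omega)=\mathrm E\big[\psi(Z)e^{i\omega Z}\big],\qquad b=\liminf_{\omega\to\infty}\frac{-2\log|\Psi(\omega)|}{\omega^2}.\tag{1}$$

By Hardy's theorem [8], a nonzero function that is $O(\phi)$ cannot have a Fourier transform that is $O(e^{-b'\omega^2/2})$ with $b'>1$. Hence $0\le b\le1$. For $0\le\kappa<1$, define

$$J(\kappa)=\kappa+(1-\kappa)\tan^2\frac{\pi\kappa}2-\frac2\pi\tan\frac{\pi\kappa}2,\qquad z_\kappa=\frac{1-\sin(\pi\kappa/2)}{1+\sin(\pi\kappa/2)}.$$

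With $J(1)=1$, the function $J$ is an increasing bijection of $[0,1]$ (Lemma 2).

**Theorem 1 (Gain over sampling).** *Under Assumptions 1–3, fix $a>0$ and let $\delta=q^{-(1+a)/2}$. Define the gain exponent $e_p$ by*

$$\limsup_{q\to\infty}\frac{\log\mathcal R_p(q,\delta)}{\log q}=-1-a\,e_p .$$

*Let $\kappa_\infty\in[0,1]$ and $\kappa_p\in[0,1)$ solve*

$$J(\kappa_\infty)=b,\qquad J(\kappa_p)\Big(1+\frac1{(p-1)z_{\kappa_p}}\Big)^2=b .$$

*(i) For each fixed $p\in[2,\infty)$, $\kappa_p\le e_p\le\kappa_\infty$. In particular, $e_p>0$ if and only if $b>0$, and $e_p\to\kappa_\infty$ as $p\to\infty$.*

*(ii) For $p=\log q$, the gain exponent equals $\kappa_\infty$. If the lower limit in (1) is a limit, then, as $q\to\infty$,*

$$\mathcal R_{\log q}(q,\delta)=(\delta^2)^{\kappa_\infty}\,(1/q)^{1-\kappa_\infty}\,q^{o(1)}.$$

In the setting of part (ii), the best possible risk is a weighted geometric mean of the squared score error and the Monte Carlo error. The loss alone determines the weights.

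**When GDP is optimal.** If $b>0$, Fourier inversion shows that $\psi$ extends to an entire function. Thus $b=0$ for the absolute, pinball and Huber losses. It also vanishes for the log-cosh loss, whose derivative has complex poles. For these losses, no rule improves GDP's exponent, however large $a$ is.

**Impact of density smoothness.** The bounds do not depend on $r$. Smoothness of the density improves the generation error bound of [18], but it does not help with the dimension-free sampling error.

**Impact of the moment condition.** Score matching corresponds to $p=2$. Subexponential score errors, as assumed in [6], give $p=\log q$ at the cost of a logarithmic factor in $\delta$.

## 3 Extrapolation across noise levels

### 3.1 A rule without synthetic responses

The score makes it cheap to integrate over the single coordinate $V$. The expensive part is averaging over $W$. Added noise performs this average, but it also erases the detail in $V$ that the loss needs. The following rule balances the two effects.

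**Step 1: Density ratios.** Integrate the fitted score along Gaussian rotations to estimate ratios $T_\rho k(y)/T_\rho k(y')$. Each ratio takes polylogarithmically many evaluations, in any dimension.

**Step 2: Common random numbers.** Draw $w_1,\dots,w_N$ from $\gamma$, and reuse the points $\pm w_i$ at every noise level. For a test function $g(v)$, undo the smoothing in $v$ and average over these points. The result is an analytic function of $z=\rho^2$. It varies by about $N^{-1/2}$ over the unit disc, and its value at $z=0$ is exactly $\mathrm E_Pg(V)$.

**Step 3: Extrapolation and prediction.** Undoing the smoothing amplifies the score error when $z$ is small. Therefore use only $z\ge z_\kappa$, and extrapolate to zero. The slit $[z_\kappa,1)$ has harmonic measure $\kappa$ from the origin. Finally, expand $\psi(\cdot-\theta)$ in test functions and minimize the estimated risk.

At frequency $\omega$, the amplification averaged over the slit is about $e^{J(\kappa)\omega^2/2}$. The coefficient of the loss is about $e^{-b\omega^2/2}$. Equating the two rates gives $J(\kappa)=b$.

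### 3.2 A signal that no rule can find

The hard density is a perturbation of $\gamma$ by a wave in $v$ times a random polynomial in $w$. The constant term of the polynomial determines the sign of $\theta_0$. The fitted score omits this term and compensates by shifting the terms of degrees $2,4,6,\dots$. The shifts are Taylor coefficients of an extremal analytic function, so the compensation is accurate at all noise levels at once. A projection argument shows that $q$ adaptive queries cannot reliably detect shifts smaller than a constant times $q^{-1/2}$.

## 4 Examples: quantile regression

Fix a level $\alpha\in(0,1)$. Convolving the pinball loss with $N(0,h^2)$ gives a smoothed quantile loss [4]. After centering, its derivative is

$$\psi(v)=\Phi\Big(\frac{v-v_0}{h}\Big)-(1-\alpha),\qquad v_0=\sqrt{1+h^2}\,\Phi^{-1}(\alpha).$$

The case $h=0$ is the pinball loss used for adaptive quantile regression in [18].

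**Corollary 1 (Smoothed quantiles).** *In the setting of Theorem 1, this loss has $b=h^2/(1+h^2)$, and the lower limit in (1) is a limit. For $L^2$-accurate scores,*

$$\frac2\pi\arctan h\ \le\ e_2\ \le\ J^{-1}\Big(\frac{h^2}{1+h^2}\Big).$$

*The ratio of the two bounds tends to one as $h\to0$.*

At $h=1$, the bounds are $0.5$ and approximately $0.615$. At $h=0$, a stronger lower bound holds.

**Theorem 2 (Quantiles in logarithmic dimension).** *Take the centered pinball loss. Let $q$ be sufficiently large, $0<\delta\le q^{-1/2}$ and $d\ge\lceil\log_2q\rceil+5$. For every rule with budget $q$, there are a law $P$ satisfying Assumption 1 and a fitted score with $\sup_{y,\tau}|\hat s-s|\le\delta$ such that*

$$\mathrm ER(\theta_0,\hat\theta)\ge\frac1{q\log^C(1/\delta)} .$$

*The constant $C$ and the threshold for $q$ depend only on $\alpha$, $B$ and $r$.*

Thus even scores accurate to $q^{o(1)}$ digits everywhere do not improve GDP's exponent for a quantile.

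## 5 Discussion

In the model studied here, minimizing a loss over independent synthetic responses has the optimal exponent for the usual robust and quantile losses. Score access gives a polynomial gain only when $b>0$, and Theorem 1 identifies that gain under high-moment accuracy.

Three questions remain. For fixed $p$ and $b>0$, we bound the gain exponent but do not determine it. The lower bound in Theorem 1 takes the dimension sufficiently large, and we do not know the smallest dimension that suffices. Finally, losses that involve many response coordinates, such as the cosine loss in [18], are outside our analysis.

## Appendix

Throughout, $q$ is large, $\delta\le q^{-1/2}$, and

$$L=\log(1/\delta),\qquad n=\lceil L^4\rceil,\qquad z_*=1-L^{-2}.$$

Constants $c,C>0$ may change from line to line. They depend on the loss and on fixed parameters, but never on $d$, $q$ or $\delta$. They depend on $p$ only in the upper bounds. The norm $\|\cdot\|_p$ is that of $L^p(\gamma)$, and $p'=p/(p-1)$. We write $\hat f(\omega)=\int f(v)e^{-i\omega v}dv$.

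## A Proofs

### Proof of Theorem 1

**Lower bound.** Let $p$ be fixed or equal to $\log q$, so that $p\le2L$. Fix $\kappa\in(0,1)$, and take $\Gamma_\kappa$ from Lemma 2. Let $\omega\to\infty$ along a sequence attaining the lower limit in (1). Put

$$X=\omega^2/2,\qquad q=\lfloor e^{2\Gamma_\kappa X/a}\rfloor .$$

Then $\delta\sqrt q=q^{-a/2}\ge e^{-\Gamma_\kappa X}$ and $\omega=O(\sqrt L)$. The function $F$ of Lemma 2 therefore satisfies condition (4) of Lemma 3. Moreover,

$$\Delta^2:=q^{-1}F(0)^2|\Psi(\omega)|^2\ge q^{-1-a\,e(\kappa)-o(1)},\qquad e(\kappa)=\kappa+\frac{b-J(\kappa)}{\Gamma_\kappa}.$$

If $e(\kappa)<2$, then $\Delta\ge\delta^2$ eventually, and Lemma 3 gives $e_p\le e(\kappa)$.

For $0<b<1$, take $\kappa=\kappa_\infty$. For $b=0$, use $e(\kappa)\le\kappa$ and let $\kappa\to0$. For $b=1$, let $\kappa\to1$ and use that $\Gamma_\kappa$ increases. In each case $e_p\le\kappa_\infty$. If the limit in (1) exists, the same argument applies to every large $q$, with $\omega^2=a\log q/\Gamma_\kappa$.

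**Upper bound.** Lemma 1 covers $b=0$. Let $b>0$, and fix $p$ and $0<\kappa<\kappa_p$. Choose $b'\in(0,b)$ and $\vartheta\in(0,1)$ such that

$$\frac1\vartheta>1+\frac1{(p-1)z_\kappa},\qquad J(\kappa)\le\vartheta^2b'.\tag{2}$$

Put $f_\theta(v)=\psi(v-\theta)e^{-\vartheta v^2/2}$. Its periodization has the Fourier series

$$\sum_{j\in\mathbb Z}f_\theta(v+jL)=L^{-1}\sum_{\omega\in(2\pi/L)\mathbb Z}\hat f_\theta(\omega)e^{i\omega v}.$$

Multiply by $e^{\vartheta v^2/2}$. The terms with $j\ne0$ have total $L^1(\gamma)$ norm at most $C\sum_{j\neq0}e^{-\vartheta(1-\vartheta)j^2L^2/2}$. By Lemma 4, those with $|\omega|>L$ have total norm at most $Ce^{-cL^2}$. Hence, uniformly in $\theta$,

$$\Big\|\psi(\cdot-\theta)-\sum_ga_g(\theta)g\Big\|_1\le\delta,\qquad |a_g(\theta)|\le Ce^{-\vartheta b'\omega^2/2}.\tag{3}$$

Here $g$ ranges over the real and imaginary parts of $g_\omega(v)=e^{\vartheta v^2/2+i\omega v}$ for grid frequencies $0\le\omega\le L$. There are at most $L^2$ such functions.

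The equation $T_\rho G=g_\omega$ is equivalent to $\widehat{G\phi}(\rho x)e^{-\sigma^2x^2/2}=\widehat{g_\omega\phi}(x)$. Completing the square gives

$$G(v)\phi(v)=\frac{\phi(v/\varsigma)}{\varsigma\sqrt{1-\vartheta}}\exp\Big(\frac{\sigma^2\omega^2}{2u}+\frac{i\rho\omega v}{u}\Big),$$

where

$$u=1-(1-\vartheta)\sigma^2\ge\vartheta,\qquad \varsigma^2=1+\frac{\vartheta}{(1-\vartheta)\rho^2}.$$

We have $G\in L^{p'}(\gamma)$ exactly when $\varsigma^2<p$. For $\rho^2=z_*z$ with $z\in[z_\kappa,1]$, condition (2) keeps $\varsigma^2$ below $p$ by a fixed margin. Also $\sigma^2\omega^2\le(1-z)\omega^2+1$. Thus each $g$ satisfies the conditions of Lemma 5 with

$$M(z)=\exp\frac{(1-z)\omega^2}{2\vartheta},\qquad \int\log M\,d\mu_\kappa=\frac{J(\kappa)\omega^2}{2\vartheta}\le\frac{\vartheta b'\omega^2}2 .$$

Estimate every $\mathrm E_Pg(V)$ by Lemma 5 and substitute into (3). With probability at least $1-1/L$, this estimates $\Lambda'(\theta)=-\mathrm E_P\psi(V-\theta)$ uniformly to within $L^C\delta^\kappa N^{-(1-\kappa)/2}$. Minimize an antiderivative of the estimate. By Lemma 1, on this event the excess risk is at most $L^C\delta^{2\kappa}N^{-(1-\kappa)}$.

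Repeat independently $2\lceil L^2\rceil+1$ times and take the median. Sublevel sets of $R$ are intervals, so the failure probability falls to $e^{-cL^2}$. The risk is bounded, and the total cost is $NL^C$. Taking $N=\lfloor q/L^C\rfloor$ gives

$$\mathcal R_p(q,\delta)\le L^Cq^{-1}(q\delta^2)^\kappa .$$

Hence $e_p\ge\kappa_p$. Finally, $\kappa_p\to\kappa_\infty$, and $\mathcal R_{\log q}\le\mathcal R_p$ once $\log q\ge p$. This proves both parts. ∎

### Proof of Corollary 1

For real $x$,

$$\mathrm E\big[\psi(Z)e^{xZ-x^2/2}\big]=\mathrm E\psi(Z+x)=\Phi\Big(\frac{x-v_0}{\sqrt{1+h^2}}\Big)-(1-\alpha).$$

Continue analytically to $x=i\omega$. For fixed $t$, $\log|\Phi(t+iy)|=y^2/2+O(\log y)$ as $y\to\infty$. So the limit in (1) exists and equals $h^2/(1+h^2)$. Theorem 1 gives the upper bound on $e_2$, and it settles $h=0$.

Let $h>0$, $\kappa=(2/\pi)\arctan h$ and $\rho_0=(1+h^2)^{-1/2}=\cos(\pi\kappa/2)$. Then $\psi(\cdot-\theta)=T_{\rho_0}f$ for a step function with $|f|\le1$. Its coefficient on the orthonormal Hermite polynomial $H_j$ is therefore at most $\rho_0^j$ in absolute value. Degrees above $L^2$ contribute at most $\delta$ in $L^2(\gamma)$.

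For $g=H_j$ with $j\le L^2$, take $G_z=(z_*z)^{-j/2}H_j$ and $M(z)=z^{-j/2}$ in Lemma 5. Its growth condition holds because $\sqrt{j!}\,H_j(x)=\mathrm E(x+iZ)^j$, so that $|H_j(x)|\le(|x|+L)^j$ for complex $x$. By Lemma 2, $\exp\int\log M\,d\mu_\kappa=\rho_0^{-j}$, which cancels the coefficient. The last steps of the preceding proof give $e_2\ge\kappa$.

The claim about the ratio follows from $J(\kappa)\sim(\pi\kappa/2)^2$ as $\kappa\to0$. ∎

### Proof of Theorem 2

Let $D=\lceil\log_2q\rceil+4\le4L$. Take $w\in\mathbb R^D$, and make any further coordinates independent standard Gaussians. Choose a smooth even $\chi:\mathbb R\to[0,1]$ that vanishes on $[-1/4,1/4]$ and equals one outside $[-1/2,1/2]$. For each orthant $o$, put $\chi_o(w)=1_o(w)\prod_i\chi(Dw_i)$. These functions have a common Gaussian integral, which is at least $2^{-D-1}$ by a union bound.

Set $\omega=L^3$ and $\varepsilon=L^{-3(r+3)}$. Integration by parts gives $|\Psi(\omega)|\ge c/\omega$. Choose $\beta$ with $\mathrm E[\psi(Z)\cos(\omega Z+\beta)]=|\Psi(\omega)|$. For independent uniform signs $\zeta_o$, let

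$$K(v,w)=1+\varepsilon\cos(\omega v+\beta)\sum_o\zeta_o\chi_o(w),\qquad k=K\Big/\!\int K\,d\gamma .$$

The Hölder norm of $K-1$ is $o(1)$, so Assumption 1 holds. Furthermore,

$$T_\rho K=1+\varepsilon e^{-\omega^2\sigma^2/2}\cos(\rho\omega v+\beta)\sum_o\zeta_oT_\rho\chi_o(w).$$

Define $\hat s$ at $(v,w)$ by keeping, in this expression and its gradient, only the orthant containing $w$. Break ties by a fixed rule.

If $\sigma\ge L^{-2}$, the omitted terms carry a factor at most $e^{-L^2/2}$. If $\sigma<L^{-2}$, then $\rho w+\sigma Z$ reaches the support of an omitted term only when some $|\sigma Z_i|\ge1/(4D)$. This has probability at most $e^{-cL^2}$. Since $\nabla T_\rho=\rho T_\rho\nabla$, the score error is at most $L^Ce^{-cL^2}\le\delta$ everywhere.

Each score evaluation reads one sign. Rejection sampling from $\gamma$ also reads one sign per proposal, and it accepts with probability at least $1/3$. So, up to probability $o(1)$, the rule can be simulated by reading at most $5q\le2^D/3$ signs.

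The sum of the signs read is a martingale with second moment at most $5q$. It is therefore at most $2^{D/2}$ in absolute value with probability at least $2/3$. Given everything observed, the other signs are independent and uniform. By the central limit theorem, with probability at least $c$ the total sum has absolute value at least $2^{D/2}$ and $\hat\theta\sum_o\zeta_o\le0$. On this event, $\hat\theta\Lambda'(0)\ge0$ and $|\Lambda'(0)|\ge c\varepsilon\omega^{-1}q^{-1/2}$. Lemma 1 completes the proof. ∎

## B Technical lemmas

**Lemma 1 (Curvature).** *Under Assumptions 1–2, the following hold.*

*(a) If $\hat\theta$ minimizes a Lipschitz function $\hat\Lambda$ on $[-1,1]$ with $|\hat\Lambda'-\Lambda'|\le u$ almost everywhere, then $R(\theta_0,\hat\theta)\le Cu^2$.*

*(b) If $\hat\theta\Lambda'(0)\ge0$, then $R(\theta_0,\hat\theta)\ge c\Lambda'(0)^2$.*

*(c) GDP with $m$ exact draws has expected excess risk at most $C/m$.*

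*Proof.* We have $\Lambda'(\theta)=-\psi(-\infty)-\int P(V\ge\theta+t)\,d\psi(t)$. The density of $V$ lies between $\phi/B$ and $B\phi$. Hence $c\le\Lambda''\le C$ on $[-1,1]$.

Part (a) follows from $c|\hat\theta-\theta_0|^2/2\le R\le u|\hat\theta-\theta_0|$. For (b), convexity gives $\Lambda(\hat\theta)\ge\Lambda(0)$. Taking $C\ge\|\psi\|_\infty$, the point $-\Lambda'(0)/C$ lies in $[-1,1]$ and has risk at most $\Lambda(0)-\Lambda'(0)^2/(2C)$. For (c), apply (a) with $u$ equal to a constant times the Kolmogorov distance between the empirical and true laws of $V$. The second moment of that distance is at most $1/m$ [11]. ∎

For $0<\kappa<1$, consider harmonic measure from $0$ in the unit disc slit along $[z_\kappa,1)$. Let $\mu_\kappa$ be its restriction to the slit.

**Lemma 2 (The slit disc).** *The measure $\mu_\kappa$ has mass $\kappa$, and*

$$\int(1-z)\,d\mu_\kappa=J(\kappa),\qquad\int\log\frac1z\,d\mu_\kappa=-2\log\cos\frac{\pi\kappa}2 .$$

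*The function $J$ increases strictly from $0$ to $1$. There is $\Gamma_\kappa>0$, increasing in $\kappa$, with the following property. For each $X\ge1$, some holomorphic $F$ on the unit disc has real coefficients and satisfies $|F|\le1$,*

$$\sup_{0\le z<1}|F(z)|e^{-X(1-z)}\le e^{-\Gamma_\kappa X},\qquad F(0)\ge e^{-(\kappa\Gamma_\kappa-J(\kappa))X-C\sqrt X}.$$

*Proof.* Put $t_*=\sin(\pi\kappa/2)$ and $c_*=\cos(\pi\kappa/2)$. The map $\xi=(1-z)/(1+z)$ sends the disc to the right half-plane, the origin to $1$, and the slit to $(0,t_*]$.

The map $\xi\mapsto\sqrt{\xi^2-t^2}$ opens a slit $(0,t]$ onto $i[-t,t]$. So the harmonic measure $u_t(\xi)$ of that slit equals $(2/\pi)\arcsin\min(1,t/\xi)$ for real $\xi>0$. In particular, $u_{t_*}(1)=\kappa$. Also, $\mu_\kappa$ is the image of the density $c_*/\{\pi(y^2+c_*^2)\}$ on $|y|<t_*$ under $\xi=(t_*^2-y^2)^{1/2}$. Since $1-z=2\xi/(1+\xi)$ and $1-\xi^2=y^2+c_*^2$,

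$$\int(1-z)\,d\mu_\kappa=\frac{2c_*}\pi\int_{-t_*}^{t_*}\frac{\sqrt{t_*^2-y^2}-(t_*^2-y^2)}{(y^2+c_*^2)^2}\,dy=\frac{t_*^2}{c_*^2}-\kappa\Big(\frac{t_*^2}{c_*^2}-1\Big)-\frac{2t_*}{\pi c_*}=J(\kappa).$$

The bounded harmonic function $2\log\big|(1+\xi)/(\sqrt{\xi^2-t_*^2}+c_*)\big|$ equals $\log(1/|z|)$ on the boundary. Evaluating it at $\xi=1$ gives the second integral.

Next, define

$$\Gamma(t)=\int_0^{\pi/2}\frac{2t\,dx}{(1+t\sin x)^2},\qquad\Gamma_\kappa=\Gamma(t_*).$$

Differentiation shows that $\Gamma$ increases strictly on $[0,1]$. With $w_j=\int_0^{\pi/2}\sin^jx\,dx$, we have $\Gamma(t)=2\sum_{j\ge1}(-1)^{j-1}jw_{j-1}t^j$. Integration by parts and Wallis's identity $jw_{j-1}w_j=\pi/2$ give

$$\int_0^\xi(1-u_t(\xi))\,d\Gamma(t)=\frac2\pi\int_0^{\pi/2}\Gamma(\xi\sin x)\,dx=\frac{2\xi}{1+\xi}=1-z$$

for $0<\xi<1$, and for $\xi=1$ by continuity.

Let $U=\int_0^{t_*}u_t\,d\Gamma(t)$. The last display shows that $U\ge\Gamma_\kappa-(1-z)$ for $0\le z<1$, with equality on the slit. The function $U$ is bounded, harmonic off the slit, and zero on the rest of the boundary. Hence $U(1)=\kappa\Gamma_\kappa-J(\kappa)$. Equivalently, $J(\kappa)=\int_0^{t_*}(\kappa-u_t(1))\,d\Gamma(t)$, which increases strictly. The endpoint values follow from the formula for $J$.

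Take $I=\lceil\sqrt X\rceil$. Define $t_j$ by $\Gamma(t_j)=j\Gamma_\kappa/I$, and $\lambda$ by $\pi\lambda/2=X\Gamma_\kappa/I$. Set

$$F(z)=\prod_{j=1}^Ie^{-\pi\lambda/2}\cosh\big(\lambda\arccos(t_j/\xi)\big).$$

Each factor is holomorphic, because $\arccos$ only changes sign across $[1,\infty)$ and $\cosh$ is even. Each is real for real $z$. Each is bounded by one, because $0\le\operatorname{Re}\arccos\le\pi/2$ on the right half-plane.

For real $\xi>0$, the $j$th factor has modulus at most $\exp(-X\Gamma_\kappa u_{t_j}(\xi)/I)$. At $\xi=1$, it is at least half this number. Since $u_t\in[0,1]$ increases in $t$,

$$U\le\frac{\Gamma_\kappa}I\sum_{j=1}^Iu_{t_j}\le U+\frac{\Gamma_\kappa}I .$$

Both bounds on $F$ follow. ∎

**Lemma 3 (Hidden signal).** *Let $2\le p\le2L$ and $1\le\omega\le L$. Let $F$ be holomorphic on the unit disc, with real coefficients, $|F|\le1$, and*

$$|F(z)|e^{-\omega^2(1-z)/2}\le\delta\sqrt q\qquad(0\le z<1).\tag{4}$$

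*If $\Delta=q^{-1/2}F(0)|\Psi(\omega)|\ge\delta^2$, then $\mathcal R_p(q,\delta)\ge\Delta^2/L^C$.*

*Proof.* Let $Q(z)=\sum_{l=0}^nc_lz^l$ be the Taylor polynomial of $F(z_*z)$. Then $c_0=F(0)$ and $\sum c_l^2\le1$. The remainder on $[0,1]$ is at most $L^2e^{-L^2}$. Since $\omega\le L$, condition (4) gives

$$|Q(z)|e^{-\omega^2(1-z)/2}\le3\delta\sqrt q\qquad(0\le z\le1).\tag{5}$$

**Step 1: Random polynomials.** Let $D=d-1$. For $1\le l\le n$, let $A_l$ be independent tensors of order $2l$ on $\mathbb R^D$ with independent standard normal entries. Define

$$X_l(w)=D^{-l}\!\!\sum_{i_1,\dots,i_{2l}\text{ distinct}}\!\!A_{l,i}\,w_{i_1}\cdots w_{i_{2l}},\qquad\tilde X_l(w)=\big\langle A_l,(w/|w|)^{\otimes2l}\big\rangle .$$

Multilinearity gives $T_\rho X_l=\rho^{2l}X_l$ and $\int X_l\,d\gamma=0$. Write $\|f\|_{1,p}=\|f\|_p+\|\nabla f\|_p$. We claim that, with the other parameters fixed,

$$\mathrm E_A\|X_l-\tilde X_l\|_{1,p}\to0\qquad(D\to\infty).\tag{6}$$

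Consider the sum defining $X_l$, taken instead over any set $\mathcal I$ of index tuples. Given $w$, this sum and its gradient are centered Gaussian. For each $t\ge1$, the triangle inequality bounds the $L^t(\gamma)$ norm of their total variance by $C_{l,t}|\mathcal I|/D^{2l}$. The unrestricted sum $\bar X_l$ and its gradient therefore have bounded moments of every order. Tuples with a repetition form a fraction $O(1/D)$, so all moments of $\bar X_l-X_l$ and its gradient tend to zero. Finally, $\tilde X_l=(D/|w|^2)^l\bar X_l$, and the prefactor tends to one in every $\|\cdot\|_{1,t}$. Hölder's inequality proves (6).

**Step 2: The density.** Let $\zeta$ be an independent uniform sign, and put $\eta=q^{-1/2}/10$. Choose $\beta$ with $\mathrm E[\psi(Z)\cos(\omega Z+\beta)]=|\Psi(\omega)|$. For $\rho>0$ and $z=\rho^2$, set

$$G_\rho=e^{-\omega^2(1-z)/2}\cos(\rho\omega v+\beta)\Big(\zeta\eta c_0+\sum_{l=1}^nz^lX_l(w)\Big),$$

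$$\tilde G_\rho=e^{-\omega^2(1-z)/2}\cos(\rho\omega v+\beta)\sum_{l=1}^nz^l\big(\tilde X_l(w)-\zeta\eta c_l\big).$$

On the null set $w=0$, define $\tilde G_\rho$ and its gradient to be zero. We have $T_\rho G_{\rho'}=G_{\rho\rho'}$ for $\rho\le1$ and all $\rho'>0$. In $G_\rho-\tilde G_\rho$, the terms containing $\zeta$ combine to $\zeta\eta Q(z)$. By (5),

$$\sup_{\rho\le1}\|G_\rho-\tilde G_\rho\|_{1,p}\le(1+\omega)\Big(\delta+\sum_l\|X_l-\tilde X_l\|_{1,p}\Big).\tag{7}$$

Let $\rho_1^{-2}=1+1/n$ and $G=G_{1/\rho_1}$. Let $\bar G$ be $G$ clipped to $[-n,n]$. Given $(v,w,\zeta)$, the variable $G$ is Gaussian. Its mean is at most $2$ in absolute value, and its variance is at most $C\sum_l(|w|^2/D)^{2l}$. For large $D$, Cauchy–Schwarz and the Gaussian tail bound give

$$\mathrm E\|G-\bar G\|_p\le C\sqrt{np}\,e^{-cn/p}\le\delta^4 .$$

By this bound and (6), we may fix $D$ so that the event

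$$\mathcal E=\Big\{\|G-\bar G\|_p\le\delta^3,\ \ \sum_l\|X_l-\tilde X_l\|_{1,p}\le\delta\Big\}$$

has probability at least $1-2\delta$. Put

$$\varepsilon=n^{-(r+3)},\qquad K=1+\varepsilon T_{\rho_1}\bar G,\qquad k=K\Big/\!\int K\,d\gamma .$$

For unit vectors $e_1,\dots,e_j$, differentiating the Gaussian kernel and applying Cauchy–Schwarz gives

$$|\partial_{e_1}\cdots\partial_{e_j}T_\rho f|\le\sqrt{j!}\,(\rho/\sigma)^j(T_\rho f^2)^{1/2}.\tag{8}$$

At $\rho=\rho_1$, we have $\rho/\sigma=\sqrt n$. So all directional derivatives of $K-1$ of orders $0,\dots,\lfloor r\rfloor+1$ are $o(1)$, uniformly in $D$. Hence Assumption 1 holds, $1/2\le K\le3/2$, and $|\nabla K|\le1$.

On $\mathcal E$,

$$-\Lambda'(0)\int K\,d\gamma=\varepsilon\big(\zeta\Delta/10+O(\delta^3)\big).$$

Since $\Delta\ge\delta^2$, Lemma 1(b) shows that

$$R(\theta_0,\hat\theta)\ge c\varepsilon^2\Delta^2\quad\text{on }\mathcal E\cap\{\zeta\hat\theta\le0\}.\tag{9}$$

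**Step 3: The fitted score.** Let $\tilde K_\rho=1+\varepsilon\tilde G_\rho$. Then

$$T_\rho K-\tilde K_\rho=\varepsilon\big\{T_{\rho\rho_1}(\bar G-G)+G_\rho-\tilde G_\rho\big\}.$$

By (7) and (8), on $\mathcal E$ this has $\|\cdot\|_{1,p}$ norm at most $\delta/L$ for all $\rho\le1$. Write $[\cdot]$ for clipping to $[1/2,3/2]$, and define

$$\hat s(y,\tau)=-y+\nabla\tilde K_\rho(y)/[\tilde K_\rho(y)] .$$

Its error is at most $2|\nabla(T_\rho K-\tilde K_\rho)|+4|T_\rho K-\tilde K_\rho|$. Since $P_\tau\le3\gamma$, Assumption 3 holds on $\mathcal E$.

**Step 4: Reduction to probes.** A *probe* at $w\ne0$ returns $\tilde X_l(w)-\zeta\eta c_l$ and $\nabla\tilde X_l(w)$ for all $l$. One probe determines one evaluation of $\hat s$.

Let $\tilde P$ be proportional to $[\tilde K_1]\gamma$. On $\mathcal E$, $\chi^2(\tilde P,P)\le C\delta^2/L^2$. Replacing the $q$ draws from $P$ by draws from $\tilde P$ therefore changes probabilities by at most $C/L$. Rejection sampling from $\gamma$ produces these $q$ draws with at most $4q$ probes, except with probability $o(1)$. Up to probability $o(1)$, the whole rule can thus be simulated with $5q$ adaptive probes.

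**Step 5: Information in the probes.** Condition on the randomness of the simulation, and regard $A=(A_l)$ as one standard Gaussian vector. For any probe points $w^1,\dots,w^{5q}$, let $\Pi_l$ be the orthogonal projection onto the span of the tensors $(w^i/|w^i|)^{\otimes l}$. Viewed as a tensor of order $2l$, it has squared norm at most $5q$. The function

$$w\mapsto\big\langle\Pi_l,(w/|w|)^{\otimes2l}\big\rangle=\big|\Pi_l(w/|w|)^{\otimes l}\big|^2$$

attains its maximum, one, at every probe point. Its gradient therefore vanishes there. With $S=(\eta c_l\Pi_l)_{l}$, every scalar answer has the form $\langle A-\zeta S,e\rangle$. Both $e$ and $\langle S,e\rangle$ are determined by earlier answers, and $|S|^2\le5q\eta^2=1/20$.

Apply Gram–Schmidt to the successive vectors $e$. A vector in the span of earlier ones gives an answer already determined by the past, in the same way for both signs. A new orthonormal vector $e'$ gives an answer with conditional law $N(-\zeta\langle S,e'\rangle,1)$. By the chain rule and Bessel's inequality, the Kullback–Leibler divergence between the transcripts for $\zeta=1$ and $\zeta=-1$ is at most $1/10$.

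Pinsker's inequality gives $\Pr(\zeta\hat\theta\le0)\ge0.38$ in the simulation. For the actual rule, the event in (9) thus has probability at least $1/3$. Some admissible instance therefore has risk at least $c\varepsilon^2\Delta^2\ge\Delta^2/L^C$. ∎

**Lemma 4 (Changing the window).** *Let $0<b'<b$ and $0<\vartheta<1$. Then $f_\theta(v)=\psi(v-\theta)e^{-\vartheta v^2/2}$ satisfies $|\hat f_\theta(\omega)|\le Ce^{-\vartheta b'\omega^2/2}$, uniformly for $|\theta|\le1$.*

*Proof.* Choose $b''\in(b',b)$, and define $\lambda>0$ by $1+\lambda^2=1/b''$. Fourier inversion extends $\psi\phi$ to an entire function bounded by $Ce^{y^2/(2b'')}$ at $x+iy$. Thus $|\psi(x+iy)|\le Ce^{(x^2+\lambda^2y^2)/2}$.

The function $\psi(v)e^{i\lambda v^2/2}$ has order at most two and is bounded on both edges of the sector $0\le\lambda y\le x$. The sector has opening less than $\pi/2$, so the Phragmén–Lindelöf principle bounds the function inside. The three reflected sectors are treated in the same way. Hence $|\psi(x+iy)|\le Ce^{\lambda|xy|}$ when $|x|\ge\lambda|y|$.

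Using this bound there, and the first bound elsewhere, gives for every $u\in(0,1]$

$$|\psi(x+iy)|\le C\exp\Big(\frac{ux^2}2+\frac{\lambda^2y^2}{2u}\Big).$$

Take $u=\vartheta b'/b''<\vartheta$. Since $\vartheta+\lambda^2/u\le1/(ub'')$,

$$\int|f_\theta(x+iy)|\,dx\le Ce^{y^2/(2\vartheta b')}.$$

Shift the contour in $\hat f_\theta(\omega)$ to $y=-\vartheta b'\omega$. ∎

**Lemma 5 (One test function).** *Under Assumptions 1 and 3, fix $p\in[2,\infty)$ and $\kappa\in(0,1)$, and let $L^{20}\le N\le\delta^{-2}$. Let $M\ge1$ be continuous on $[z_\kappa,1]$, with $M(1)=1$. Suppose that, for each $z$ in this interval, $g=T_{\sqrt{z_*z}}G_z$ for a real function $G_z$ such that $G_z\phi$ is entire,*

$$\|G_z\|_{p'}\le CM(z),\qquad|(G_z\phi)(x+iy)|\le e^{L^3-x^2/(2p)}\quad(|y|\le1).$$

*Then $NL^C$ score evaluations estimate $\mathrm E_Pg(V)$, with probability at least $1-L^{-3}$, to within*

$$L^C\delta^\kappa N^{-(1-\kappa)/2}\exp\int\log M\,d\mu_\kappa .$$

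*Proof.* **Step 1: An analytic function.** Put $k^g(w)=\int g(v)k(v,w)\phi(v)\,dv$. Then $|k^g|\le B\|G_1\|_1\le C$. Draw $w_1,\dots,w_N$ independently from $\gamma$. With $k^g_j$ denoting the Hermite component of degree $j$, define

$$F_g(z)=\frac1{2N}\sum_{i,\pm}T_{\sqrt z}k^g(\pm w_i)=\sum_{l\ge0}z^l\,\frac1N\sum_ik^g_{2l}(w_i).$$

The series extends $F_g$ to the unit disc, and $F_g(0)=\mathrm E_Pg(V)$. Each other coefficient has mean zero and variance at most $C/N$. Hence

$$\mathrm E\sup_{|z|\le\sqrt{z_*}}|F_g(z)-F_g(0)|\le CL^2N^{-1/2}.$$

The same holds for the constant test function $1$, for which $F_1(0)=1$. Set $F(z)=F_g(z_*z)/F_1(z_*z)$. With probability $1-O(L^{-4})$, this function is holomorphic on $|z|\le z_*^{-1/2}$ and satisfies $|F-F(0)|\le L^7N^{-1/2}$ there. Its Taylor polynomial of degree $n$ is then within $\delta$ of $F$ on the closed unit disc.

**Step 2: Evaluating it.** Fix $z\in[z_\kappa,1]$, and put $\rho^2=z_*z$. Draw $y'\sim\gamma$, and let

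$$A(v)=\frac1{2N}\sum_{i,\pm}\frac{T_\rho k(v,\pm w_i)}{T_\rho k(y')}.$$

Self-adjointness of $T_\rho$ gives $F(z)=\int G_zA\phi\big/\int A\phi$. Let $\hat A$ replace each ratio by its estimate from Lemma 6. Approximate both integrals by the trapezoidal rule with step $L^{-4}$ and a uniform random shift, restricted to $|v|\le L^2$, with $\hat A$ in place of $A$. Call the quotient $\hat F(z)$.

We use the following bound [19, Theorem 5.1]. If a function is analytic and decays uniformly in $|\operatorname{Im}v|<1$, with $L^1$ norm at most $K$ on each horizontal line, then the trapezoidal rule with step $t$ has error at most $2K/(e^{2\pi/t}-1)$. Here $A$ is entire and bounded by $B^2e^{L^2/2}$ on that strip. So the quadrature and truncation errors for the exact integrands are at most $\delta$.

Averaging over the shift, and using Hölder's inequality and Lemma 6, the expected effect of replacing $A$ by $\hat A$ is at most $C\delta\|G_z\|_{p'}$ in the numerator and $C\delta$ in the denominator. The exact and computed denominators are at least $B^{-2}/2$, and $|F(z)|\le C$. Therefore

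$$\mathrm E|\hat F(z)-F(z)|\le C\delta M(z).\tag{10}$$

One value $\hat F(z)$ costs $NL^C$ evaluations.

**Step 3: Extrapolating it.** Put $\lambda=1/(\delta\sqrt N)\ge1$ and $\Omega=3\lambda^{1-\kappa}\exp\int\log M\,d\mu_\kappa$. For a real polynomial $Q$ of degree at most $n$, let

$$u=\max\Big\{\sup_{[z_\kappa,1]}|Q|/M,\ \ \lambda^{-1}\sup_{|z|\le1}|Q-Q(0)|\Big\}.$$

On the disc, $|Q|\le|Q(1)|+2\lambda u\le3\lambda u$. Subharmonicity of $\log|Q|$ on the slit disc gives $|Q(0)|\le\Omega u$. By the Hahn–Banach theorem, there is a signed measure $\nu$ on $[z_\kappa,1]$ such that, for all these polynomials,

$$\int M\,d|\nu|\le\Omega,\qquad\Big|Q(0)-\int Q\,d\nu\Big|\le\frac\Omega\lambda\sup_{|z|\le1}|Q-Q(0)|.\tag{11}$$

The moment vector of $\nu$ lies in the convex hull of the points $\pm\Omega(1,z,\dots,z^n)/M(z)$. By Carathéodory's theorem, we may take $\nu$ to have at most $n+2$ atoms. It does not depend on $P$.

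Return $\int\hat F\,d\nu$. Apply (11) to the Taylor polynomial from Step 1, and bound $\int|\hat F-F|\,d|\nu|$ by (10) and Markov's inequality. With probability at least $1-L^{-3}$, the error is at most

$$L^C\Omega\big(\delta+N^{-1/2}/\lambda\big)=2L^C\Omega\delta .$$

This is the stated bound. ∎

**Lemma 6 (Density ratios).** *Under Assumptions 1 and 3, fix $p\in[2,\infty)$ and let $0<\rho^2\le z_*$. Given $y$ and $y'$, one can use $L^C$ score evaluations to compute an estimate of $T_\rho k(y)/T_\rho k(y')$. The estimate lies in $[B^{-2},B^2]$, and its error has $L^p(\gamma\otimes\gamma)$ norm at most $C\delta$.*

*Proof.* Let $y$ and $y'$ be independent standard Gaussians. Put $y_t=y'\cos t+y\sin t$ and $f(t)=T_\rho k(y_t)$. For each $t$, the pair $(y_t,\dot y_t)$ has law $\gamma\otimes\gamma$. The logarithm of the ratio is

$$\int_0^{\pi/2}\frac{f'(t)}{f(t)}\,dt=\int_0^{\pi/2}\langle s(y_t,\tau)+y_t,\dot y_t\rangle\,dt .$$

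The Hermite component of $T_\rho k$ of degree $l$ has $L^2$ norm at most $Bz_*^{l/2}$. Along $y_t$, it is a trigonometric polynomial of degree at most $l$. The supremum of such a polynomial is at most $\sqrt{2l+1}$ times its root mean square. By Bernstein's inequality, differentiation costs a further factor $l$. So the truncation $f_n$ at degree $n$ satisfies

$$\mathrm E\sup_t\big(|f-f_n|+|f'-f_n'|\big)\le C\sum_{l>n}l^{3/2}z_*^{l/2}\le e^{-L^2/3}.$$

Except with probability $e^{-L^2/6}$, this supremum is at most $e^{-L^2/6}$, and then $1/(2B)\le f_n\le2B$ on the real line. Bernstein's inequality gives $|f_n'(t)|\le2Bne^{n|\operatorname{Im}t|}$ for complex $t$. Hence $f_n'/f_n$ is analytic and bounded by $Cn$ on a strip $|\operatorname{Im}t|\le c/n$.

Use Gauss–Legendre quadrature with $\lceil L^2\rceil$ nodes on each of $O(n)$ panels of length at most $c/n$. The weights are positive and sum to $\pi/2$. Taylor approximation on each panel shows that, outside the exceptional event, the rule integrates $f'/f$ to within $\delta$.

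Now replace $s$ by $\hat s$. Since $\dot y_t$ is independent of $y_t$ and $\gamma\le BP_\tau$, the change at each node has $L^p$ norm at most $C\delta$. By Minkowski's inequality, so does the change in the weighted sum. Clip the result to $[-2\log B,2\log B]$ and exponentiate. The exceptional event contributes at most $B^2e^{-L^2/(6p)}\le\delta$. ∎
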